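# CYCLE COUNTING FROM NOISY WEDGES: LOWER BOUNDS AND A SHARP RECOVERY THRESHOLD ON DENSE RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy common-neighbor counts improve private cycle counting, and we ask how large the improvement can be. Let $A$ be the adjacency matrix of $G(n,p)$ with $p$ fixed. An analyzer sees $\varepsilon$-randomized response on every pair, with $\varepsilon$ fixed, and the wedge matrix $W=A^2$ with independent Gaussian noise of standard deviation $\sigma$. We prove that exact recovery of the graph has a sharp threshold at
$$\sigma_*^2=\min\{p/2,\;p(1-p)\}\,\frac{n}{4\log n}.$$
We also find the exponent of the optimal number of misclassified pairs, and show that it is discontinuous. For $p=1/2$ and fixed $k\ge3$, the optimal root mean squared error (RMSE) of the $k$-cycle count is $\Theta(n^{k-2}\min\{\sigma,n\})$ when $\sigma=\Omega(\sqrt n)$. It is at least $n^{k-7/4}$ when $\sigma$ exceeds $\sigma_*$ by any constant factor. When $\sigma$ is a constant factor below $\sigma_*$ and $\sigma\to\infty$, it is $n^{k-1}\exp(-(1+o(1))n/(16\sigma^2))$. For odd $k$ and exact wedges it is $e^{-\Theta(n)}$. Our recovery estimator takes exponential time. Our cycle bounds leave a gap of at most $n^{1/4}$ between $\sigma_*$ and $\sqrt n$.

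## 1 INTRODUCTION

Randomized response estimates the number of $k$-cycles in an $n$-vertex graph with error $O(n^{k-1})$. Anonymous (2026) shows that no estimator does better from per-edge local reports, even on random graphs $\mu_\pm$ of density close to $1/2$. That paper then gives the analyzer a second input, the *wedge matrix* $W=A^2$ with noise of scale $\sigma$. For 5-cycles and fixed $\varepsilon$, its Theorem 7 shows that the $n^4$ lower bound survives for $\sigma\ge Cn$. Below that scale, spectral deflation has RMSE $\widetilde O(n^3\sigma+n^{2.5})$. Its Theorem 6 gives $O(n^{2.5})$ at $\sigma=0$. It has no lower bound for $\sigma\ll n$.

Is deflation the best use of noisy wedges? We show that it is, up to logarithms, for $\sigma\ge\sqrt n$. Slightly below $\sqrt n$ there is a second transition, past which the analyzer learns the entire graph.

Our starting point is the cost of confusing $A$ with a nearby graph $B=A+D$. Write $|D|$ for the number of pairs on which they differ. Then $D\mathbf 1$ is the vector of degree changes. We show that $B$ fits the noisy wedges better than $A$ with probability at most about $e^{-\mathcal E(D)}$, where
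$$\mathcal E(D)=a|D|+b\|D\mathbf 1\|_2^2,\qquad a=\frac{p(1-p)n}{4\sigma^2},\qquad b=\frac{p^2n}{8\sigma^2}. \tag{1}$$
An isolated flip costs $a+2b$. An *alternating cycle*, which adds and deletes edges in turn, preserves degrees and costs only $a$ per edge. Confusable alternating cycles are abundant while $ne^{-a}\gg1$, and they disappear once $ne^{-a}\ll1$. This produces a jump in the error at $a=\log n$.

**Contributions.**

- **Sharp threshold.** We locate the exact recovery threshold for every fixed density (Corollary 1). Single flips determine it for $p<1/2$, and alternating cycles determine it for $p>1/2$.
- **Error exponents.** We determine the optimal number of wrong pairs up to a factor $e^{o(a)}$ on both sides of $a=\log n$. It drops there by a power of $n$ (Theorem 1).
- **Cycle counts.** At $p=1/2$ we prove lower bounds against all estimators for every $k\ge3$. They show that the term $n^3\sigma$ is optimal for $\sqrt n\le\sigma\le n$. The term $n^{2.5}$ is far from optimal: with exact wedges the risk is $e^{-\Theta(n)}$ (Theorem 2).

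**Results and scope.** The table gives the case $p=1/2$, where $a=n/(16\sigma^2)$. Here $\eta>0$ is any constant. All risks are averages over the random graph, with $\varepsilon$ fixed and Gaussian wedge noise. The recovery results use both releases.

| Noise | Wrong pairs | $C_k$ RMSE |
|---|---|---|
| $\sigma=\Omega(\sqrt n)$ | $\Theta(n^2)$ | $\Theta(n^{k-2}\min\{\sigma,n\})$ |
| $1\ll a\le(1-\eta)\log n$ | $n^2e^{-a+o(a)}$ | between $n^{k-3/2}e^{-a/4-o(a)}$ and $O(n^{k-3/2})$ |
| $(1+\eta)\log n\le a\ll n$ | $n^2e^{-2a+o(a)}$ | $n^{k-1}e^{-a+o(a)}$ |
| $0\le\sigma=O(1)$ | $e^{-\Theta(n)}$ | $e^{-\Theta(n)}$ for odd $k$ |

## 2 PRELIMINARIES

**Graph model.** Fix $p\in(0,1)$ and $\varepsilon>0$. The graph is $A\sim G(n,p_n)$ with $p_n=p+O(n^{-3/4})$. This includes $\mu_\pm=G(n,\frac12\pm\Theta(1/(\varepsilon n)))$. Our estimators do not use $p_n$, and our lower bounds hold even if it is known. We write $N_k$ for the number of simple $k$-cycles.

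**Observations.** The analyzer receives a per-edge transcript $T$ and $\widehat W=A^2+\sigma Z$. The matrix $Z$ is symmetric and independent of $(A,T)$, with i.i.d. standard Gaussian entries on and above the diagonal.

For upper bounds, $T$ is randomized response. Debiasing it gives $\widehat A=A+M$. Given $A$, the entries of $M$ above the diagonal are independent, centered and bounded by a constant depending on $\varepsilon$. The lower bounds allow $T$ to be any product of pure $\varepsilon$-DP channels, one per pair.

**Definition 1** (Risks). *$\mathsf H$ is the infimum, over estimators from $(T,\widehat W)$, of the expected number of misclassified pairs. $\mathsf R_k$ is the infimum of $\mathbb E[(\widehat N-N_k)^2]^{1/2}$. Both expectations include the graph.*

Both risks are nondecreasing in $\sigma$, because the analyzer can add noise.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm. For symmetric $X$ we put $\|X\|_\triangle^2=\sum_{i\le j}X_{ij}^2\ge\frac12\|X\|_F^2$. The all-ones matrix is $J$, and $\bar A=A-p_n(J-I)$. Logarithms are natural and $n$ is large. Positive constants $c,K$ may change between lines and may depend on the fixed parameters.

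## 3 THE WEDGE MAP NEAR A RANDOM GRAPH

### 3.1 A PILOT ESTIMATE

Squaring loses the signs of the eigenvalues of $A$. Randomized response is enough to restore them approximately.

**Lemma 1** (Pilot). *For every $\delta>0$ there is $c>0$ such that, if $\sigma\le c\sqrt n$, a spectral estimator $\widetilde A$ satisfies $\|\widetilde A-A\|\le\delta\sqrt n$ with probability at least $1-e^{-cn}$.*

*Proof sketch.* The bulk of $A$ nearly commutes with $\widehat W$, so it is nearly banded in the eigenbasis of $\widehat W$. Restricting $\widehat A$ to a narrow band keeps the signal and removes most of $M$. Full proof in Appendix A.2. □

### 3.2 A RESTRICTED LOWER ISOMETRY

The linearization $D\mapsto AD+DA$ has eigenvalues $\lambda_i(A)+\lambda_j(A)$, many of which are near zero. The next lemma shows that differences of nearby graphs avoid those directions.

**Lemma 2** (Lower isometry). *For every $\gamma\in(0,1)$ there are $\delta,c>0$ such that, with probability at least $1-e^{-cn}$, every graph $B=A+D$ with $\|D\|\le\delta\sqrt n$ satisfies*
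$$\|B^2-A^2\|_\triangle^2\ \ge\ (1-\gamma)\,n\left[p(1-p)\|D\|_F^2+p^2\|D\mathbf 1\|_2^2\right].$$

For $\sigma>0$ the right side equals $(1-\gamma)\,8\sigma^2\mathcal E(D)$.

*Proof sketch.* The main task is to bound $\operatorname{tr}(\bar AD\bar AD)$ uniformly. There are too many matrices $D$ for a union bound. We write this form as an average over sparse subsamples of $D$, and take the union bound over the subsamples. Full proof in Appendix A.3. □

## 4 RECOVERING THE GRAPH

### 4.1 CONSTRUCTION

**Algorithm 1** Localized least squares

**Require:** $\widehat A$, $\widehat W$, a slack $\gamma\in(0,1)$, and the corresponding $\delta$ from Lemma 2

1. Compute the pilot $\widetilde A$ of Lemma 1 with accuracy parameter $\delta/2$.
2. Among graphs $B$ with $\|B-\widetilde A\|\le\delta\sqrt n/2$, return a minimizer $\widehat B$ of $\|\widehat W-B^2\|_\triangle$. If there is no such graph, return the empty graph.

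### 4.2 ACCURACY

**Theorem 1** (Optimal number of wrong pairs). *Fix $p\in(0,1)$, $\varepsilon>0$ and $\eta\in(0,1)$, and let $a,b$ be as in (1).*

*(i) If $a\to\infty$ and $a\le(1-\eta)\log n$, then $\mathsf H=n^2e^{-a+o(a)}$.*

*(ii) If $a\ge(1+\eta)\log n$ and $a=o(n)$, then $\mathsf H=\left(n^2e^{-a-2b}+n^4e^{-4a}\right)e^{o(a)}$.*

Note that $a+2b=a/(1-p)$. As $a/\log n$ crosses $1$, the exponent of $n$ in $\mathsf H$ therefore falls from $1$ to $\max\{0,(1-2p)/(1-p)\}$.

*Proof sketch.* For the upper bounds, we split $\widehat B-A$ into alternating trails and sum the weights $e^{-(1-\gamma)\mathcal E}$. For the lower bounds, we hide the edges inside a set of about $\sigma^2$ vertices and reveal the rest. The remaining data can be simulated from a simpler experiment. It erases each pair with probability about $e^{-a}$ and blurs each degree with probability about $e^{-b}$. An erased alternating cycle can then be flipped undetectably, as can an erased alternating path between blurred vertices. Full proofs in Appendices A.4–A.6. □

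**Corollary 1** (Sharp threshold). *Fix $p,\varepsilon,\eta$ as above and put $\sigma_*^2=\min\{p/2,\,p(1-p)\}\,n/(4\log n)$. If $\sigma^2\le(1-\eta)\sigma_*^2$, some estimator from $(T,\widehat W)$ equals $A$ with probability $1-o(1)$. If $\sigma^2\ge(1+\eta)\sigma_*^2$, every estimator equals $A$ with probability $o(1)$.*

*Remark 1* (Informed and uninformed attackers). Edge privacy is calibrated to an attacker who knows all other pairs. Such an attacker errs on a given pair with probability $e^{-a-2b+o(a)}$. By Theorem 1, an attacker without that knowledge has a strictly smaller exponent below $a=\log n$. For $p\le1/2$ the two exponents agree above that point.

## 5 CYCLE COUNTS AND THE SECOND WEDGE-NOISE TRANSITION

**Theorem 2** (Cycle-counting risk). *Let $p=1/2$, so that $a=n/(16\sigma^2)$. Fix $k\ge3$, $\varepsilon>0$ and $\eta\in(0,1)$.*

*(i) If $\sigma=\Omega(\sqrt n)$, then $\mathsf R_k=\Theta(n^{k-2}\min\{\sigma,n\})$.*

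*(ii) If $a\to\infty$ and $a\le(1-\eta)\log n$, then $n^{k-3/2}e^{-a/4-o(a)}\le\mathsf R_k\le O(n^{k-3/2})$.*

*(iii) If $a\ge(1+\eta)\log n$ and $a=o(n)$, then $\mathsf R_k=n^{k-1}e^{-a+o(a)}$.*

*(iv) If $0\le\sigma=O(1)$ and $k$ is odd, then $\mathsf R_k=e^{-\Theta(n)}$.*

*Proof sketch.* In (i), the sum of the entries of $\widehat W$ already attains $n^{k-2}\sigma$. The lower bound is a covariance inequality summed over all edge flips. The lower bounds in (ii) and (iii) use undetectable alternating paths of odd length, each of which changes $N_k$ by $\Theta(n^{k-2})$. The upper bounds in (iii) and (iv) count cycles in $\widehat B$. Full proof in Appendix A.7. □

For $C_5$, the RMSE is thus at least $n^{3.25}$ when $\sigma^2\ge(1+\eta)n/(16\log n)$. When $\sigma^2\le(1-\eta)n/(16\log n)$ it is $o(n^3)$, and the count is exact with high probability.

*Remark 2* (Scope). Gaussian wedge noise needs $\sigma=\Omega(\sqrt n)$ to be edge-private at constant parameters. By (i), no post-processing of such a release and a per-edge transcript beats $n^{3.5}$ for $C_5$ on $\mu_\pm$. This is the rate of Corollary 1 of Anonymous (2026), whose protocol uses discrete Laplace noise. Our recovery results concern smaller noise and do not conflict with that protocol's privacy.

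## 6 RELATED WORK

**Reconstruction from wedges.** The observation model is that of Anonymous (2026, Theorem 7). Erdős et al. (2014) and Azogagh et al. (2024) give attacks that reconstruct graphs from exact common-neighbor counts, and evaluate them empirically. Reconstruction attacks go back to Dinur & Nissim (2003), and Kasiviswanathan et al. (2010) use them to bound the noise needed for marginals. Recovering a matrix from its noisy square is related to extensive-rank matrix factorization, studied with methods from statistical physics by Maillard et al. (2022). We know of no earlier sharp recovery threshold for noisy wedge counts.

**Planted subgraphs.** Alternating cycles govern recovery of hidden Hamiltonian cycles (Bagaria et al., 2020) and planted matchings (Ding et al., 2023). Our trail count and our search for flippable cycles follow that line of work. Hou & Liu (2026) treat more general hidden sparse graphs. In those models the edge observations are independent. Here the observation is quadratic in the graph, and the degree constraints arise from the data.

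**Techniques.** The banding map in Lemma 1 is a standard device for almost commuting matrices (Hastings, 2009). The subsampling in Lemma 2 is a form of Maurey's empirical method. The covariance inequality in Theorem 2(i) is of the type of Chapman & Robbins (1951).

## 7 CONCLUSION

On random graphs of density $1/2$ and for fixed $\varepsilon$, the rate $n^{k-2}\sigma$ is optimal for $\sqrt n\le\sigma\le n$. At $\sigma^2=n/(16\log n)$ the risk drops by a power of $n$ and the graph becomes recoverable. Three questions remain open: the exponent in Theorem 2(ii), recovery at the threshold in polynomial time, and recovery from $\widehat W$ alone.

## A TECHNICAL APPENDIX

### A.1 Standard tools

**(T1)** (Rudelson & Vershynin, 2013.) If $\xi$ has independent centered coordinates bounded by $1$, then for any fixed matrix $F$,
$$\Pr\left[|\xi^\top F\xi-\mathbb E\,\xi^\top F\xi|>t\right]\le2\exp\left(-c\min\{t^2/\|F\|_F^2,\ t/\|F\|\}\right).$$

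**(T2)** (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $Y$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. If $\sum_j\mathbb EY_{ij}^2\le s^2$ for all $i$, then $\Pr[\|Y\|>Ks+t]\le ne^{-ct^2}$.

**(T3)** (Vershynin, 2018, Theorem 4.6.1.) Consider an $N\times m$ matrix, $N\ge m$, of i.i.d. centered Bernoulli$(p_n)$ entries. With probability at least $1-2e^{-t^2}$, all its singular values are within $K(\sqrt m+t)$ of $\sqrt{p_n(1-p_n)N}$.

**(T4)** Let $Y$ be symmetric with independent centered entries on and above the diagonal, either uniformly bounded or standard Gaussian. Let $\Pi,\Pi'$ be fixed orthogonal projections of rank at most $m$. Then $\|\Pi Y\Pi'\|\le K(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$. This follows from the sub-Gaussian tail of $x^\top Yy$ and a union bound over $\frac14$-nets of the two unit spheres.

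In particular $\|\bar A\|,\|Z\|\le K\sqrt n$ with probability at least $1-e^{-cn}$.

### A.2 The pilot: Lemma 1

Fix a small $\kappa>0$. With probability at least $1-e^{-cn}$, the top eigenvalue $\lambda_1$ of $A$ is at least $pn/2$ and all others have modulus at most $K\sqrt n$.

There is $w\in(0,1)$, depending on $\kappa$, such that with probability at least $1-e^{-cn}$ every interval of length $3wn$ contains at most $\kappa n$ eigenvalues of $A^2$. To see this, note that the preimage of such an interval under squaring lies in two intervals of length $\sqrt{3wn}$. Cover $[-K\sqrt n,K\sqrt n]$ by a constant number of intervals of that length. By the semicircle law, each contains $O(\sqrt w\,n)$ eigenvalues of $A$ in expectation. Changing the edges at one vertex is a rank-two perturbation, so Azuma's inequality gives the required concentration.

Take $\sigma/\sqrt n$ small enough that $\sigma\|Z\|\le wn$. Let $\Pi_j$ be the spectral projection of $\widehat W$ for the interval $[jwn,(j+1)wn)$. By Weyl's inequality, every $\Pi_j$ has rank at most $\kappa n$.

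Let $t$ be a real random variable with density proportional to $(\sin(t/4)/t)^4$. Then $\mathbb E|t|<\infty$, and its characteristic function $f$ is real and vanishes outside $[-1,1]$. Define
$$\Psi(Y)=\mathbb E_t\left[e^{it\widehat W/(wn)}\,Y\,e^{-it\widehat W/(wn)}\right].$$
This map does not increase operator norms. In an eigenbasis of $\widehat W$, it multiplies the entry indexed by eigenvalues $\mu,\mu'$ by $f((\mu-\mu')/(wn))$.

Let $P=\lambda_1v_1v_1^\top$ be the top eigencomponent of $A$, and put $A'=A-P$. Let $\widehat P=\sqrt{\hat\mu_1}\,\hat v_1\hat v_1^\top$, where $(\hat\mu_1,\hat v_1)$ is the top eigenpair of $\widehat W$. The top spectral gap of $A^2$ is $\Theta(n^2)$ and $\sigma\|Z\|\le n$. So the Weyl and Davis–Kahan inequalities give $\|\widehat P-P\|=O(1)$. Set $\widetilde A=\widehat P+\Psi(\widehat A-\widehat P)$. Then
$$\|\widetilde A-A\|\le2\|\widehat P-P\|+\|\Psi(A')-A'\|+\|\Psi(M)\|.$$

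Since $A'$ commutes with $A^2$,
$$\|\Psi(A')-A'\|\le\frac{\mathbb E|t|}{wn}\,\sigma\|ZA'-A'Z\|\le\frac{K\sigma}{w}.$$
Also $\Psi(M)=\Psi\big(\sum_{|j-l|\le1}\Pi_jM\Pi_l\big)$, so $\|\Psi(M)\|\le3\max_{j,l}\|\Pi_jM\Pi_l\|$. Given $A$, the projections are independent of $M$. By (T4), this maximum is at most $K\sqrt{\kappa n}$ with probability at least $1-2n^2e^{-\kappa n}$. Choose $\kappa$ small, then $w$, and then the bound on $\sigma/\sqrt n$. □

### A.3 The lower isometry: Lemma 2

Fix a small $\theta>0$. In this proof $K$ does not depend on $\theta$ or $\delta$. Call a vector *sparse* if it has at most $\delta n$ nonzero coordinates. For $\delta$ small in terms of $\theta$, the following hold with probability at least $1-e^{-cn}$:

- **(a)** $\|\bar A\|\le K\sqrt n$.
- **(b)** $\|\bar Ay\|_2^2\ge(1-\theta)p(1-p)n\|y\|_2^2$ for all sparse $y$.
- **(c)** $|z^\top\bar Ay|\le\theta\sqrt n\,\|z\|_2\|y\|_2$ whenever $y$ is sparse and $z$ is sparse or equal to $\mathbf 1$.

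For (b), apply (T3) to the submatrix with columns in a support set and rows outside it. For (c), apply (T4). In both cases take $t$ to be a small multiple of $\theta\sqrt n$, and use a union bound over the $e^{O(\delta\log(1/\delta))n}$ choices of supports.

Let $D$ be symmetric with zero diagonal, entries in $\{0,\pm1\}$ and $\|D\|\le\delta\sqrt n$. Each row has at most $\delta^2n$ nonzero entries. Put $d=\|D\|_F^2\le\delta^2n^2$ and $Q(U,V)=\operatorname{tr}(\bar AU\bar AV)$.

**Claim.** *With probability at least $1-e^{-cn}$, every such $D$ satisfies $|Q(D,D)|\le K\theta nd$.*

If $d\le\theta n$, then $|Q(D,D)|\le d^2\le\theta nd$. So assume $d>\theta n$, and put $\rho=(d/n^2)^{1/4}$. Then $(\theta/n)^{1/4}\le\rho\le\sqrt\delta$.

*Step 1: remove heavy rows.* At most $\rho^3n\le\delta n$ rows of $D$ have more than $\rho n$ nonzero entries. Let $\Pi$ project onto these coordinates, and put $D_0=(I-\Pi)D(I-\Pi)$. Then $D-D_0=R+R^\top$, where $R=\Pi D-\frac12\Pi D\Pi$ satisfies $R=\Pi R$ and $\|R\|_F\le\sqrt d$. The columns of $D+D_0$ are sparse, so (a) and (c) give
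$$|Q(D,D)-Q(D_0,D_0)|=|Q(R+R^\top,D+D_0)|\le2\|R\bar A\|_F\,\|\Pi\bar A(D+D_0)\|_F\le K\theta nd.$$

*Step 2: subsample.* Let $\mathcal S_d$ be the set of symmetric $\{0,\pm1\}$-matrices with zero diagonal, at most $2\rho d$ nonzero entries, and operator norm at most $K_1\rho\sqrt n$. Here $K_1$ is a large absolute constant.

Form $U$ by keeping each pair of $D_0$ independently with probability $\rho$. The variances in each row of $U-\rho D_0$ sum to at most $\rho^2n$, and $\|\rho D_0\|\le\rho\sqrt n$. By (T2) with $t=\rho\sqrt n$, and by Chernoff's bound, $U\in\mathcal S_d$ with probability at least $1-n^{-10}$.

For an independent copy $V$ of $U$, bilinearity gives $\mathbb E_{U,V}Q(U,V)=\rho^2Q(D_0,D_0)$. Since always $|Q(U,V)|\le n^4$,
$$|Q(D_0,D_0)|\le\rho^{-2}\max_{U,V\in\mathcal S_d}|Q(U,V)|+1. \tag{2}$$

*Step 3: take a union bound over subsamples.* Fix $U,V\in\mathcal S_d$. Then $Q(U,V)$ is a quadratic form in the independent entries of $\bar A$. Its matrix has Frobenius norm at most $2\|U\|_F\|V\|_F\le4\rho d$ and operator norm at most $2\|U\|\|V\|\le2K_1^2\rho^2n$. Its mean is $p_n(1-p_n)\operatorname{tr}(UV)=O(\rho d)$, which is $o(\theta\rho^2nd)$. By (T1) and $\rho^2n^2\ge d$,
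$$\Pr\left[|Q(U,V)|>\theta\rho^2nd\right]\le2\exp\left(-c_1\min\{\theta^2\rho^2n^2,\ \theta d\}\right)\le2e^{-c_1\theta^2d},$$
where $c_1$ is an absolute constant. On the other hand $|\mathcal S_d|\le(e\rho^{-5})^{2\rho d}$. This is at most $e^{c_1\theta^2d/4}$ when $\delta$ is small. The union bound over $U,V$ and all $d>\theta n$ therefore fails with probability at most $e^{-cn}$. Together with (2) and Step 1, this proves the claim.

*Conclusion.* Put $x=D\mathbf 1$ and $F=p_nJ+\bar A$. Expanding,
$$\tfrac12\|FD+DF\|_F^2=p_n^2n\|x\|_2^2+\|\bar AD\|_F^2+p_n^2(\mathbf 1^\top x)^2+2p_nx^\top D\bar A\mathbf 1+2p_nx^\top\bar Ax+Q(D,D).$$
By (b), the second term is at least $(1-\theta)p(1-p)nd$. The third term is nonnegative. By (c), $\|D\bar A\mathbf 1\|_2\le\theta n\sqrt d$, so the fourth has modulus at most $\theta n(\|x\|_2^2+d)$. By (a), the fifth is $O(\sqrt n\|x\|_2^2)$. Using the claim for the last term,
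$$\tfrac12\|FD+DF\|_F^2\ge(1-K\theta)\,n\left[p(1-p)d+p^2\|x\|_2^2\right].$$
Finally, $B^2-A^2=FD+DF-2p_nD+D^2$. The last two terms have total Frobenius norm at most $(2+\delta\sqrt n)\sqrt d$. Taking $\theta$ and then $\delta$ small proves the lemma. □

### A.4 The upper bounds in Theorem 1

Put $a'=(1-\gamma)a$ and $b'=(1-\gamma)b$. Let $\mathcal G$ be the event that the conclusions of Lemmas 1 and 2 hold with the parameters of Algorithm 1. When $a$ exceeds a constant depending on $\gamma$, we have $\Pr(\mathcal G)\ge1-e^{-cn}$. Put $H=|\widehat B-A|\cdot\mathbf 1_{\mathcal G}$.

**Lemma 3** (Exponential moment). *We have $\mathbb E\,2^H\le e^\Xi$ with $\Xi=n^2e^{-a'}$. If $4ne^{-a'}\le1$, the same holds with $\Xi=4n^2e^{-a'-2b'}+32n^4e^{-4a'}$.*

*Proof.* Condition on a graph $A$ satisfying Lemma 2. On $\mathcal G$, the graph $A$ is feasible in Algorithm 1. Hence $\|\widehat B-A\|\le\delta\sqrt n$, and $\widehat B$ fits $\widehat W$ at least as well as $A$ does.

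A fixed graph $B$ fits at least as well as $A$ with probability at most $\exp(-\|B^2-A^2\|_\triangle^2/(8\sigma^2))$. The set of graphs within $\delta\sqrt n$ of $A$ does not depend on $Z$. Since $D\mathbf 1$ is an integer vector, $\|D\mathbf 1\|_2^2\ge\|D\mathbf 1\|_1$, and Lemma 2 gives
$$\mathbb E[2^H\mid A]\le\sum_D(2e^{-a'})^{|D|}\,e^{-b'\|D\mathbf 1\|_1}. \tag{3}$$
The sum runs over all differences $D=B-A$, including $0$. Each is determined by its support. Dropping the last factor bounds (3) by $(1+2e^{-a'})^{\binom n2}$, which proves the first assertion.

For the second, pair added edges with deleted edges at each vertex $i$ as far as possible. This leaves $|(D\mathbf 1)_i|$ unpaired ends at $i$. Following the pairings splits $D$ into $\|D\mathbf 1\|_1/2$ open trails and some closed trails. The closed trails alternate, so they have at least four edges.

Give a trail with $j$ edges the weight $(2e^{-a'})^j$, multiplied by $e^{-2b'}$ if it is open. The term of $D$ in (3) is the product of the weights of its trails, and the set of trails determines $D$. So (3) is at most the exponential of the total weight of all trails. There are at most $n^{j+1}$ open trails and $n^j$ closed trails with $j$ edges. The total weight is therefore at most
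$$ne^{-2b'}\sum_{j\ge1}(2ne^{-a'})^j+\sum_{j\ge4}(2ne^{-a'})^j\le\Xi.\qquad\square$$

Jensen's inequality gives $\mathsf H\le\Xi/\log2+n^2e^{-cn}$. The last term is negligible when $a=o(n)$. Since $\gamma$ is arbitrarily small, both upper bounds of Theorem 1 follow.

We also record a second moment. For integers $h\ge0$ we have $h^2\le2(2^h-1)$. Hence
$$\mathbb EH^2\le4\Xi\quad\text{whenever }\Xi\le1. \tag{4}$$

### A.5 Reduction to erasures

A lower bound remains valid if we reveal more information, or if we replace an observation by one from which it can be simulated. Write $h(\tau)=\Pr[|g|>1/(2\tau)]$ for a standard Gaussian $g$.

**Lemma 4** (Three simulations).

*(a) Let $F_1,F_2$ be linear maps with $\|F_1x\|_2\le\|F_2x\|_2$ for all real $x$. Then $F_1x$ plus standard Gaussian noise can be simulated from $F_2x$ plus standard Gaussian noise.*

*(b) For a bit $x$, the observation $x+\tau g$ can be simulated from an erasure channel with erasure probability $h(\tau)$. Together with an independent $\varepsilon$-DP report of $x$, it can be simulated with erasure probability $e^{-\varepsilon}h(\tau)$.*

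*(c) For real $x$, the observation $x+\tau g$ can be simulated from the following channel. With probability $1-h(\tau)$ it reports $x$. Otherwise it reports a mark and $x+\beta$, where $\beta\in\{0,1\}$ is a hidden fair bit.*

*Proof.* (a) Write $F_1=F_3F_2$ with $\|F_3\|\le1$. Apply $F_3$ to the observation and add Gaussian noise of covariance $I-F_3F_3^\top$.

(b) The two output laws dominate a common measure of the stated mass. Sample from it on an erasure, and from the appropriate remainder otherwise.

(c) Let $\varphi$ be the density of $\tau g$. The function $\chi(z)=\min\{\varphi(z),\varphi(z+1)\}$ has integral $h(\tau)$. On a mark, add noise with density $\chi/h(\tau)$. This contributes $\frac12(\chi(z)+\chi(z-1))\le\varphi(z)$ to the density of the total noise. Use the remainder of $\varphi$ when there is no mark. □

For the rest of this subsection and in A.6, assume $a\to\infty$ and $a=o(n)$. Fix a vertex set $S$ of size $m=\lfloor\sigma^2\rfloor=\Theta(n/a)$. Thus $m\to\infty$, $m=o(n)$ and $m=ne^{-o(a)}$. Reveal all pairs not inside $S$. Put $X=A_{SS}$ and $G=A_{S^cS}$. After subtracting known terms, the information about $X$ consists of three observations with independent noises:
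$$T|_S,\qquad GX+\sigma Z_{S^cS},\qquad X^2+\sigma Z_{SS}. \tag{5}$$

With probability $1-o(1)$, the revealed pairs have two properties, on which we condition.

**(P1)** For all real $y$, $\|Gy\|_2^2\le(1+o(1))\,n\left[p^2(\mathbf 1^\top y)^2+p(1-p)\|y\|_2^2\right]$.

Indeed, write $G=p_n\mathbf 1\mathbf 1^\top+\bar G$. By (T3), $\|\bar G\|^2\le(1+o(1))p(1-p)n$. Since $\mathbb E\|\bar G^\top\mathbf 1\|_2^2\le nm=o(n^2)$, the cross term is at most $o(n)|\mathbf 1^\top y|\|y\|_2$.

**(P2)** For every value of $X$, adding any absent pair inside $S$ increases $N_k$ by $(1+o(1))p^{k-1}n^{k-2}$.

Indeed, the increase counts paths with $k-1$ edges between the two endpoints. Paths with all inner vertices outside $S$ have the stated number, by Azuma's inequality over vertices and a union bound over pairs. The other paths number $O(mn^{k-3})$.

Applying (P1) to each column shows, for every real symmetric $X$ with zero diagonal,
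$$\frac{\|GX\|_F^2}{\sigma^2}\le8(1+o(1))\Big[a\sum_{i<j}X_{ij}^2+b\|X\mathbf 1\|_2^2\Big].$$
By Lemma 4(a), we may replace the second observation in (5) by independent Gaussian observations of the entries and degrees of $X$. Their inverse variances are $8(1+o(1))a$ and $8(1+o(1))b$.

By parts (b) and (c), we may then replace the first two observations by the following experiment.

- Each pair in $S$ is *erased* with probability $q=e^{-a+o(a)}$, and is otherwise revealed.
- Each vertex $i\in S$ is *marked* with probability $r=e^{-b+o(a)}$. We observe its degree in $X$, plus a hidden fair bit $\beta_i$ if it is marked.

Erasures and marks are mutually independent and independent of $X$. Let $\Gamma\sim G(m,q)$ be the graph of erased pairs. A *gadget* is either an even cycle of $\Gamma$, or a path of $\Gamma$ with an odd number of edges and both endpoints marked.

**Lemma 5** (Gadgets remain ambiguous). *Fix $L$. Let $\mathcal F$ be a family of vertex-disjoint gadgets with at most $L$ edges each, chosen as a function of $\Gamma$ and the marks. There are a constant $c>0$ and an experiment at least as informative as (5) with the following properties.*

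- *Each gadget is declared live independently, with probability at least $c$.*
- *Given the observation, the graph is known outside the live gadgets.*
- *Given the observation, the live gadgets are independently in one of their two alternating states, and each state has probability at least $c$.*

*Proof.* Reveal all pairs that are not gadget edges. Reveal all $\beta_i$ except those at endpoints of path gadgets. For a path $e_1,\dots,e_j$ from $u$ to $v$, the degree data now give exactly the sums of consecutive terms of
$$(\beta_u,X_{e_1},\dots,X_{e_j},\beta_v).$$
For a cycle they give the sums of cyclically consecutive edge bits.

Call a gadget *alternating* if all its sums equal $1$. Exactly two configurations have this property, and they differ on every edge. All bits involved are independent, with probabilities bounded away from $0$ and $1$. So the gadgets are independently alternating with probability at least $c$, and both states then have conditional probability at least $c$. Reveal the other gadgets.

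It remains to account for the third observation in (5). Write $X=X_0+\sum_ty_tD_t$, where $X_0$ and the $D_t$ are known and the bit $y_t$ is the state of the $t$-th alternating gadget. Vertex-disjointness gives $D_tD_{t'}=0$ for $t\ne t'$. Hence
$$X^2=X_0^2+\sum_ty_t\left(X_0D_t+D_tX_0+D_t^2\right),$$
which is affine in $y$. The matrices $X_0D_t$ have entries bounded by $2$ and occupy disjoint sets of at most $L+1$ columns. The same is true of the $D_t^2$. So for real $y$ the sum has Frobenius norm at most $K\sqrt m\|y\|_2\le K\sigma\|y\|_2$.

By Lemma 4(a) and (b), this observation can be simulated from independent erasures of the $y_t$ with a constant erasure probability. Declare a gadget live if it is alternating and its bit is erased. □

Lemma 5 has three consequences for every estimator.

**(C1)** A pair $e$ inside $S$ is misclassified with probability at least $c\Pr[e\text{ lies in a gadget with at most }L\text{ edges}]$. To see this, let $\mathcal F$ consist of one such gadget when it exists.

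**(C2)** The probability of exact recovery is at most $\mathbb E(1-c)^{|\mathcal F|}+o(1)$.

**(C3)** If $\mathcal F$ consists of paths, then $\mathsf R_k^2\ge cn^{2k-4}\,\mathbb E|\mathcal F|$.

To prove (C3), let $y_t=1$ be the state with one more edge. By (P2), applied to one edge at a time, changing $y_t$ from $0$ to $1$ increases $N_k$ by at least $cn^{k-2}$, whatever the other states are. The live bits are independent given the observation. So the conditional variance of $N_k$ is at least $\sum_t\operatorname{Var}(\mathbb E[N_k\mid y_t])$, which is at least $cn^{2k-4}$ times the number of live gadgets.

### A.6 The lower bounds in Theorem 1 and Corollary 1

**Lemma 6** (Many gadgets). *Suppose $a\le(1-\eta)\log n$. There is $L=L(\eta)$ such that:*

*(a) any fixed pair in $S$ lies in a gadget with at most $L$ edges with probability at least $(1-o(1))q$;*

*(b) if $mr\to\infty$, then with probability $1-o(1)$ there are at least $cmr$ vertex-disjoint path gadgets with at most $L$ edges.*

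*Proof.* Put $j_0=\lceil5/\eta\rceil$ and $L=2j_0+2$. Choose disjoint layers $V_0,\dots,V_{L-1}\subseteq S$, each of size $\ell=\lfloor m/L\rfloor$. Then $q\ell\ge n^{\eta/2}$. Put $\lambda=n^{\eta/4}$.

With probability $1-o(1)$, every set of $x\ge1$ vertices in a layer has at least $\min\{\lambda x,3\ell/4\}$ neighbors in $\Gamma$ in each adjacent layer. Indeed, a union bound over the set and its neighborhood bounds the failure probability by
$$2L\sum_{x\ge1}n^x(n+1)^{\lambda x}e^{-qx\ell/4}=o(1).$$

On this event, delete at most $u\le\ell/8$ vertices from each layer. Take any two surviving sets, one in $V_0$ and one in $V_{L-1}$, each of size at least $\max\{u,1\}$. A set of size $x\ge\max\{u,1\}$ reaches at least $\min\{(\lambda-1)x,5\ell/8\}$ surviving vertices in the next layer. Since $(\lambda-1)^{j_0}\ge n$, both sets reach more than half of $V_{j_0}$. They are therefore joined by a surviving path through the layers. This path has $L-1$ edges, an odd number.

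For (a), put the endpoints of the pair in $V_0$ and $V_{L-1}$, and take $u=0$. The pair itself is erased independently with probability $q$, and then closes an even cycle.

For (b), both end layers contain at least $\ell r/2$ marked vertices with probability $1-o(1)$. Choose paths between marked vertices greedily, deleting each path once chosen. This can continue as long as $u\le\ell r/4$. □

**Proof of the lower bounds in Theorem 1.** Fix a pair $e$ and choose $S$ to contain it. In case (i), Lemma 6(a) and (C1) show that $e$ is misclassified with probability at least $e^{-a-o(a)}$.

In case (ii) we have $mq\to0$. The pair $e$ is itself a gadget with probability $qr^2$. Next, the expected number of three-edge paths of $\Gamma$ joining its endpoints is $\Theta(m^2q^3)$. The expected number of pairs of distinct such paths is $O(m^3q^5+m^4q^6)=o(m^2q^3)$. By Bonferroni's inequality, $e$ lies in a 4-cycle of $\Gamma$ with probability at least $cm^2q^4$. By (C1), its error probability is at least
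$$c\,(qr^2+m^2q^4)=\left(e^{-a-2b}+n^2e^{-4a}\right)e^{o(a)}.$$
Summing over $e$ completes both cases. □

**Proof of Corollary 1.** By monotonicity we may take $\sigma^2=(1\mp\eta)\sigma_*^2$. In the first case, $a\ge\log n/(1-\eta)$ and $a+2b\ge2\log n/(1-\eta)$. Theorem 1(ii) then gives $\mathsf H\to0$.

In the second case, split $S$ into $t$ nearly equal parts, with $t$ fixed.

- If $p\ge1/2$, then $a=\log n/(1+\eta)$, so $mq\to\infty$. Each part then contains a 4-cycle of $\Gamma$ with probability $1-o(1)$.
- If $p<1/2$, then $a+2b=2\log n/(1+\eta)$, so $m^2r^2q\to\infty$. With probability $1-o(1)$, each part then contains $\Theta(mr)$ marked vertices and an erased pair among them.

By (C2), the probability of exact recovery is at most $(1-c)^t+o(1)$. Let $t\to\infty$. □

The entry $\mathsf H=\Theta(n^2)$ for $\sigma=\Omega(\sqrt n)$ in the table is simpler. One flip changes $W$ by squared norm at most $2n$. By Lemma 4(b), a pair is then misclassified with constant probability even when all other pairs are revealed.

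### A.7 Cycle counts: Theorem 2

Here $p=1/2$, so $b=a/2$.

**Upper bounds in (i) and (ii).** Expand $N_k$ in the orthogonal monomials of the centered edge bits. There are $O(n^v)$ monomials whose edges cover $v$ vertices, and each has coefficient $O(n^{k-v})$. So the terms with $v\ge3$ have total $L^2$ norm $O(n^{k-3/2})$.

Let $\bar p$ be the edge density of $A$. Let $f_1(t)$ and $f_2(t)$ be the means of $N_k$ and $\mathbf 1^\top W\mathbf 1$ under $G(n,t)$. The constant and linear terms of $N_k$ sum to $f_1(p_n)+f_1'(p_n)(\bar p-p_n)$. Since $f_1''=O(n^k)$ and $p_n-p=O(n^{-3/4})$, we may replace $p_n$ by $p$. The same argument applies to $\mathbf 1^\top W\mathbf 1$, which counts walks on at most three vertices. Thus
$$N_k=f_1(p)+f_1'(p)(\bar p-p)+O_{L^2}(n^{k-3/2}),$$
$$\mathbf 1^\top\widehat W\mathbf 1=f_2(p)+f_2'(p)(\bar p-p)+O_{L^2}(n^{3/2}+n\sigma).$$
Here $f_1'(p)=\Theta(n^k)$ and $f_2'(p)=\Theta(n^3)$. Solving the second relation for $\bar p$ and substituting in the first gives RMSE $O(n^{k-3/2}+n^{k-2}\sigma)$. Alternatively, $\widehat A$ estimates $\bar p$ with error $O(1/n)$, which gives RMSE $O(n^{k-1})$.

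**Lower bound in (i).** Put $\omega=p_n/(1-p_n)$. For an absent pair $e$, let $\Lambda_e$ be the ratio of the likelihoods of $(T,\widehat W)$ under $A+e$ and under $A$. Define
$$V=\sum_e\big(A_e-\omega(1-A_e)\Lambda_e\big).$$
For any square-integrable $F$, a change of measure gives
$$\mathbb E\big[\omega(1-A_e)\Lambda_eF(A,T,\widehat W)\big]=\mathbb E\big[A_eF(A-e,T,\widehat W)\big].$$
Apply this with $F=N_k-\widehat N$. The estimator cancels, and
$$\mathbb E[(N_k-\widehat N)V]=\sum_e\mathbb E\big[A_e(N_k(A)-N_k(A-e))\big]=k\,\mathbb EN_k=\Theta(n^k).$$

We now bound $\mathbb EV^2$. The conditional mean $\mathbb E[V\mid A]$ is a sum of independent centered bounded terms, so its second moment is $O(n^2)$. Put $\Delta_e=(A+e)^2-A^2$. This is a $0/1$ matrix supported on the rows and columns of the endpoints of $e$. For distinct absent pairs,
$$\operatorname{Cov}(\Lambda_e,\Lambda_{e'}\mid A)=\exp\left(\langle\Delta_e,\Delta_{e'}\rangle_\triangle/\sigma^2\right)-1.$$
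The inner product is at most $4$ for disjoint pairs. It is at most $2n$ for the $O(n^3)$ intersecting choices. Also $\operatorname{Var}(\Lambda_e\mid A)\le e^{\varepsilon+2n/\sigma^2}$. Since $n/\sigma^2=O(1)$, we obtain $\mathbb EV^2=O(n^2+n^4/\sigma^2)$. Cauchy–Schwarz gives
$$\mathsf R_k\ge\frac{cn^k}{n+n^2/\sigma}\ge cn^{k-2}\min\{\sigma,n\}.$$

**Lower bound in (ii).** We have $mr=ne^{-a/2+o(a)}\to\infty$. Lemma 6(b) and (C3) give $\mathsf R_k^2\ge n^{2k-3}e^{-a/2-o(a)}$.

**Part (iii).** One flip changes $N_k$ by at most $n^{k-2}$. For small $\gamma$, the second value of $\Xi$ in Lemma 3 is $O(n^2e^{-2a'})=o(1)$. By (4),
$$\mathbb E\big[(N_k(\widehat B)-N_k(A))^2\big]\le Kn^{2k-2}e^{-2(1-\gamma)a}+n^{2k}e^{-cn}. \tag{6}$$
Since $\gamma$ is arbitrary and $a=o(n)$, this is the upper bound.

For the lower bound, the expected number of single-edge gadgets is $\Theta(m^2qr^2)=o(1)$. The expected number of pairs of them is $O(m^3q^2r^3+m^4q^2r^4)$, which is of smaller order. So one exists with probability at least $cm^2qr^2=n^2e^{-2a+o(a)}$. Now apply (C3).

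**Part (iv).** Add noise so that $\sigma$ is a positive constant. Then $a=\Theta(n)$, and (6) with $\gamma=1/2$ gives $\mathsf R_k\le e^{-cn}$.

For the lower bound we extend the example in Proposition 1 of Anonymous (2026). For odd $k$, consider $C_{2k}$ and the disjoint union $2C_k$. The square of either adjacency matrix is $2I$ plus the adjacency matrix of two disjoint $k$-cycles. So the two graphs can be placed on $\{1,\dots,2k\}$ with equal squares.

With probability $e^{-O(n)}$, these vertices induce one of the two graphs and have no edges to the rest. Reveal that this event holds, and reveal the rest of the graph. The two possibilities have equal prior probability and the same $W$. Their transcript likelihoods differ by a factor of at most $e^{4k\varepsilon}$, and their values of $N_k$ differ by $2$. Hence $\mathsf R_k\ge e^{-O(n)}$.

The same example and Lemma 3 give $\mathsf H=e^{-\Theta(n)}$ in this range. □
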